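\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\LL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Convergence of the asynchronous D-iteration:\\ a short proof by least action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Hong, Mathieu and Burnside for the sequential and distributed D-iteration associated to a non-negative matrix. We cover both of their cases: spectral radius less than one, and diffusion of negative fluid when the spectral radius is one and there is a strictly positive left eigenvector. Both follow from a single lemma, a form of the least action principle for sandpiles, which identifies the limit as the greatest solution of a system of linear inequalities. The schedule only has to select every node infinitely often and to deliver every message. The number of processors is arbitrary and the delays may be unbounded.
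\end{abstract}

\noindent\textbf{Keywords:} D-iteration, fixed point, non-negative matrix, asynchronous computation, least action.

\section{Introduction}\label{sec:intro}

Large sparse linear systems are often solved by many processors at once, and it is useful to know when these processors can work without waiting for each other. For methods based on the rows of the matrix, the question is classical: see \cite{CM} for contractions, \cite{Bertsekas} for general and monotone fixed point problems, and \cite{LM} for non-negative matrices of spectral radius one.

The D-iteration \cite{Hong} is based on the columns. To solve
$$
X=\Pb X+B
$$
with $\Pb$ non-negative, it places the fluid $B$ on the nodes. A selected node records its fluid in a history vector and passes it on according to its column of $\Pb$. The main result of Hong, Mathieu and Burnside \cite{HMB} is that the history converges under fair selection, and that a distributed computation with bounded delays has the same limit as a sequential one. It has two cases:
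\begin{itemize}
\item $\rho(\Pb)<1$, with $B$ arbitrary \cite[Theorems 4 and 15]{HMB};
\item $\rho(\Pb)=1$, with a strictly positive left eigenvector, when only negative fluid is diffused \cite[Theorems 11 and 17]{HMB}. A suitable $B$ then yields a right eigenvector, even if $\Pb$ is reducible or periodic.
\end{itemize}

The proof in \cite{HMB} compares executions with one another. It develops partial diffusions, superposition and monotonicity theorems for added fluids, a weighted norm estimate and a decomposition of the graph. It then compares delayed executions with sequential ones, and identifies the limit through the blocks of $\Pb$ for two processors. Short arguments are known for parts of the result. For one processor and $\rho(\Pb)<1$, see \cite[Theorem 4]{HMB} and, for PageRank, \cite[Theorem 1]{HHM}. The asynchronous scheme of \cite{Maiter} is analyzed by expanding the state over paths; this assumes that the synchronous iteration converges and does not treat the test on the sign of the fluid. The related method of \cite{RLGL} moves fluid of both signs, and its exponential convergence is proved for ergodic chains under further conditions. We know of no proof of the second case other than the original one.

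In this paper, we describe the limit without reference to the execution: when negative fluid is diffused, it is the greatest $Y\le0$ such that $Y\le\Pb Y+B$. The proof is one passage to the limit and one induction, and it uses no norm and no spectral assumption. The equality of the distributed and sequential limits is an immediate consequence, so the comparison results above are no longer needed.

The idea is borrowed from sandpiles. Up to a sign, the history is an odometer, and our lemma is a form of the least action principle for the divisible sandpile, see Levine and Peres \cite[Lemma 3.2]{LP} and \cite[Proposition 2.5]{LMPU}. Those statements concern undirected graphs and instantaneous transfers; a version for discrete messages is in \cite{BL}. Order arguments for delayed iterations are also classical \cite{Bertsekas}. Our contribution is to recognize the D-iteration as such a system, to account for the fluid in transit, and to derive both cases from the same statement. We prove the lemma in full and use no result of the papers above. The separate bounds on the convergence speed in \cite[Section 4]{HMB} are not considered here.

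Section \ref{sec:frame} gives the notation and the computation model. Section \ref{sec:least} proves the lemma. Section \ref{sec:conv} deduces the convergence in the two cases.

\section{General framework}\label{sec:frame}

Our notation is as follows:
\begin{itemize}
\item $\Omega=\{1,\dots,N\}$ is the set of nodes, $B\in\R^N$ and $e=(1/N,\dots,1/N)^T$;
\item $\Pb=(p_{ij})$ is a non-negative $N\times N$ matrix, $\rho(\Pb)$ is its spectral radius, and $\Ib$ is the identity;
\item there is a link from $j$ to $i$ when $p_{ij}>0$, and a \emph{component} is a strongly connected component of this graph;
\item $\Pb_C$ and $Z_C$ are the restrictions of $\Pb$ and of a vector $Z$ to $C\subset\Omega$;
\item inequalities and limits of vectors are taken entry by entry, and $0\cdot(-\infty)=0$.
\end{itemize}

\subsection{Schedules}

Time is a global counter $n=0,1,2,\dots$, which the processors need not know. At step $m$, each node $j$ diffuses an amount $(D_m)_j$, possibly zero. This means that it emits, for each node $i$, a \emph{packet} of value $p_{ij}(D_m)_j$.

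\begin{definition}
A \emph{schedule} specifies the set $S_n\subset\Omega$ of nodes selected at each step $n$, and the step $a_{ij}(m)>m$ from which the packet emitted by $j$ at step $m$ is available at $i$. It is \emph{fair} if every node belongs to infinitely many $S_n$ and every $a_{ij}(m)$ is finite.
\end{definition}

\subsection{Diffusion equations}

The history $H_n$, the received fluid $R_n$ and the residual fluid $F_n$ are
\begin{equation}\label{eq:state}
H_n=\sum_{m<n}D_m,\qquad
(R_n)_i=\sum_{(j,m):\ a_{ij}(m)\le n}p_{ij}(D_m)_j,\qquad
F_n=B+R_n-H_n.
\end{equation}
Thus a node holds its initial fluid, plus what has arrived, minus what it has diffused. We set $(D_n)_i=0$ for $i\notin S_n$. For $i\in S_n$, there are two rules:
\begin{itemize}
\item \emph{plain diffusion}: $(D_n)_i=(F_n)_i$;
\item \emph{negative diffusion}: $(D_n)_i=\min\{0,(F_n)_i\}$.
\end{itemize}

This model contains the schemes of \cite{HMB}. In the sequential scheme, each $S_n$ is a single node and $a_{ij}(m)=m+1$, so that $R_n=\Pb H_n$. In the distributed scheme, $\Omega$ is partitioned among the processors, and we number their steps in chronological order. A packet that stays within a processor arrives at once. A message between two processors carries the sum of the packets emitted since the previous message, and we give each of these packets the arrival time of the message. The hypotheses of \cite{HMB} (fair local sequences, bounded intervals between messages, bounded transmission times) make this schedule fair.

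If selections or delays depend on the fluids, our results apply to the schedule that actually occurs, provided it is fair. Under negative diffusion, a node whose fluid is never negative can be added to every $S_n$ without effect. So the sequences of \cite[Theorem 11]{HMB}, which may omit such nodes, are also covered.

\section{Least action for the D-iteration}\label{sec:least}

We define
$$
\LL=\{\,Y\in[-\infty,0]^N:\ Y\le\Pb Y+B\,\}.
$$
This set depends only on $\Pb$ and $B$.

\begin{lemma}[Least action with delays]\label{lem:least}
For any $\Pb\ge0$, any $B$ and any fair schedule, the history $H_n$ of negative diffusion decreases to the greatest element $H$ of $\LL$, and $R_n\to\Pb H$.
\end{lemma}

\begin{proof}
By \eqref{eq:state}, a step changes the history only at the selected nodes, where
\begin{equation}\label{eq:min}
(H_{n+1})_i=\min\{(H_n)_i,\ (R_n+B)_i\}\qquad(i\in S_n).
\end{equation}
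So $H_n$ decreases to some $H\in[-\infty,0]^N$.

The packets addressed to a node $i$ are non-positive. Those emitted before step $n$ add up to $(\Pb H_n)_i$, and $(R_n)_i$ is the sum of some of them. All the packets addressed to $i$ add up, in any order, to $(\Pb H)_i$, and each one eventually arrives. Hence
\begin{equation}\label{eq:transit}
R_n\ge\Pb H_n\qquad\text{and}\qquad R_n\to\Pb H.
\end{equation}

By \eqref{eq:min} and fairness, $(H)_i\le(R_n+B)_i$ for infinitely many $n$. Passing to the limit, we get $H\in\LL$.

Now let $Y\in\LL$. We have $Y\le0=H_0$. If $Y\le H_n$, then
$$
Y\le\Pb Y+B\le\Pb H_n+B\le R_n+B,
$$
and \eqref{eq:min} gives $Y\le H_{n+1}$. By induction, $Y\le H$.
\end{proof}

The delays enter only through \eqref{eq:transit}. The first relation says that a late packet cannot make a node diffuse too much, and the second says that nothing is lost.

\section{Convergence of the sequential and distributed schemes}\label{sec:conv}

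It remains to identify the greatest element $H$ of $\LL$. Note that $H$ is finite as soon as $\LL$ contains one finite vector, and that in this case $F_n\to\Pb H+B-H$.

\subsection{Case $\rho(\Pb)<1$}

\begin{theorem}\label{th:sub}
If $\rho(\Pb)<1$, then for any $B$ and any fair schedule, plain diffusion satisfies $H_n\to(\Ib-\Pb)^{-1}B$ and $F_n\to0$.
\end{theorem}

\begin{proof}
For a fixed schedule, $(H_n,F_n)$ is linear in $B$. Splitting $B$ by sign, as in \cite{HMB}, we may assume $B\le0$. A step only empties the selected nodes and delivers packets, so by induction all fluids and packets are non-positive. Plain diffusion is then negative diffusion, and Lemma \ref{lem:least} applies.

Since $(\Ib-\Pb)^{-1}=\sum_{k\ge0}\Pb^k\ge0$, the vector $X=(\Ib-\Pb)^{-1}B$ belongs to $\LL$. So $H\ge X$, and $H$ is finite. Multiplying $(\Ib-\Pb)H\le B$ by $(\Ib-\Pb)^{-1}$ gives $H\le X$.
\end{proof}

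\subsection{Case $\rho(\Pb)=1$}

In this section, $\rho(\Pb)=1$ and $V$ is a strictly positive vector with $V^T\Pb=V^T$. The role of $V$ is to turn inequalities into equalities:
\begin{equation}\label{eq:V}
Z\ge0\ \text{ and }\ V^TZ=0\quad\Longrightarrow\quad Z=0.
\end{equation}
We also use the Perron--Frobenius theorem \cite[Chapter 2]{BP}: if an irreducible non-negative matrix has spectral radius one, then $1$ is a simple eigenvalue, with strictly positive left and right eigenvectors. We call the right one its Perron vector.

\begin{theorem}\label{th:crit}
Let $\Pb$ and $V$ be as above, and let $V^TB=0$. Negative diffusion has the same limit $H\in[-\infty,0]^N$ for all fair schedules, sequential or distributed. If $H$ is finite, then $H=\Pb H+B$ and $F_n\to0$. It is finite when $B=\Pb e-e$, and also when $\Pb$ is irreducible.
\end{theorem}

\begin{proof}
The first claim is Lemma \ref{lem:least}. The second is \eqref{eq:V} applied to $Z=\Pb H+B-H$. If $B=\Pb e-e$, then $-e\in\LL$. If $\Pb$ is irreducible, then $\Ib-\Pb$ has rank $N-1$, so its range is the hyperplane orthogonal to $V$, and $Y=\Pb Y+B$ has a real solution. Subtracting a large multiple of the Perron vector gives a finite element of $\LL$.
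\end{proof}

\begin{theorem}\label{th:eig}
Let $\Pb$ and $V$ be as above, and let $B=\Pb e-e$. For any fair schedule, negative diffusion satisfies $H_n+e\to X$, where $X$ is the unique solution of $\Pb X=X$ whose maximum on each component of spectral radius one equals $1/N$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:crit}, $X=H+e$ is finite and $\Pb X=X$. For a component $C$ with $\rho(\Pb_C)=1$, let $U^C$ be the Perron vector of $\Pb_C$ with maximum $1/N$, extended by zero. The vector $\Pb U^C-U^C$ vanishes on $C$ and is non-negative elsewhere, so $\Pb U^C=U^C$ by \eqref{eq:V}. Hence $U^C-e\in\LL$, which gives $U^C\le X\le e$. The maximum of $X$ on $C$ is therefore $1/N$.

For uniqueness, note that $\Pb U^C=U^C$ also shows that no link leaves $C$. Let $W$ be the set of nodes outside these components. The matrix $\Pb_W$ is block triangular, up to a permutation, with diagonal blocks of spectral radius less than one. If $\Pb Z=Z$, then $Z_W=\Pb_WZ_W$, so $Z_W=0$. It follows that $Z_C=\Pb_CZ_C$ for each $C$, so $Z=\sum_Cc_CU^C$. The condition on the maxima forces every $c_C$ to be $1$.
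\end{proof}

Theorem \ref{th:sub} contains Theorems 4 and 15 of \cite{HMB}, and Theorems \ref{th:crit} and \ref{th:eig} contain Theorems 17 and 11 respectively. The proof is thus complete, and the following remarks are not part of it.

\begin{remark}
The condition $V^TB=0$ alone does not make the limit finite, even for one processor. For $\Pb=\Ib$, $V=(1,1)^T$ and $B=(1,-1)^T$, we have $H=(0,-\infty)^T$. Theorem 17 of \cite{HMB} asserts convergence to the sequential limit, and Theorem \ref{th:crit} proves this whether that limit is finite or not.
\end{remark}

\begin{remark}
Diffusing only positive fluid from $B$ is, up to a sign, negative diffusion from $-B$. Let $\Pb$ be irreducible with $\rho(\Pb)=1$, and let $B=\Pb e-e$. By Lemma \ref{lem:least} and Theorem \ref{th:crit}, under positive diffusion $H_n+e$ increases to the least $X\ge e$ with $\Pb X=X$, which is the Perron vector with minimum $1/N$. This extends \cite[Theorem 7]{HMB} to all fair schedules.
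\end{remark}

\begin{remark}
Working with the history also shortens the partial diffusion theorem \cite[Theorem 10]{HMB}, which we did not need. Take $B\ge0$ and a sequential schedule, and let step $n$ diffuse a fraction $\alpha_n\in[0,1]$ of the fluid of the selected node $i$. Then $F_n=\Pb H_n+B-H_n$ stays non-negative, and
$$
(H_{n+1})_i=(1-\alpha_n)(H_n)_i+\alpha_n(\Pb H_n+B)_i.
$$
The right side does not decrease if we first increase $\alpha_n$ within $[0,1]$ and then increase $H_n$. By induction, larger fractions give a larger $H_n$. They therefore give a larger $H_n+F_n=\Pb H_n+B$ and, for any $V$ with $V^T\Pb\le V^T$, a smaller $V^TF_n=V^TB-(V^T-V^T\Pb)H_n$.
\end{remark}

\section{Conclusion}

In this paper, we showed that under any fair schedule, negative diffusion converges to the greatest solution of $Y\le\Pb Y+B$ in $[-\infty,0]^N$. Since this description does not involve the schedule, the sequential and distributed convergence theorems of \cite{HMB} follow together, for any number of processors and without a bound on the delays.

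\end{document}
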